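\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{mythm}{Theorem}\numberwithin{mythm}{section}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylemma}[mythm]{Lemma}
\newtheorem{mydef}[mythm]{Definition}
\newtheorem{myassump}[mythm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Optimal Times for the Full Rebalancing\\ of Multidimensional Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor holds a long-only portfolio of $m$ risky assets, pays small proportional transaction costs, and returns to her frictionless target at every trade. Ekren, Liu, and Muhle-Karbe found the best time-based rule, which fixes each trading date one trade in advance. In their diffusion model with bounded coefficients, we optimize over all stopping times and identify the minimal leading-order cost through a Brownian stopping problem. The time-based rule costs at most $2.35$ times this minimum, for every $m$. Under a diversification condition, its relative loss is of exact order $m^{-4/5}$. Without that condition, rules that monitor the clock and $k$ explicit factors reach the minimum up to a relative error $O(k^{-1/2}\log^{3/2}k)$, uniformly in $m$.
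\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 60G40.

\noindent\textbf{JEL Classification:} G11.

\noindent\textbf{Keywords:} transaction costs, rebalancing, optimal stopping, multiple assets

\section{Introduction}

Many investors restore their target weights completely whenever they trade. Their only decision is when to do so. They can follow a calendar, or they can watch the portfolio and act once it has drifted too far. Watching is harder with many assets, so it is natural to ask how much it saves and what has to be watched.

Ekren, Liu, and Muhle-Karbe \cite[Theorem 3.4]{ELM} solve the calendar problem for small proportional costs in a multidimensional diffusion model. They give explicit formulas for the best ``time-based'' rule, in which every waiting time is chosen at the preceding trade. They leave open the treatment of more refined schemes, such as exit times from ellipsoids.

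Optimal rebalancing along general stopping times is understood in two other cases. With one risky asset, hitting times of symmetric barriers are optimal, as shown by Fukasawa \cite{F}; see \cite{RT} for models with jumps. With several assets and a cost \emph{per trade}, ellipsoids are optimal, as shown by Gobet and Landon \cite{GL}; see also \cite{AF,CRT2}. For that kind of cost, periodic and event-triggered resetting have also been compared in control theory \cite{AB,MA}. With several assets and \emph{proportional} costs, Cai, Rosenbaum, and Tankov \cite{CRT2} compute the limiting cost of a given region. The lower bounds and expansions of \cite{CRT1,PST} allow partial trades. They lead to a singular control problem, whose value is out of reach for full rebalancing already with one asset.

In this paper we keep the model, the criterion, and the full rebalancing of \cite{ELM}, and remove the restrictions on the trading times. This gives three kinds of results.

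First, we identify the minimal leading-order cost over all sequences of stopping times. It is the expected time integral of the value of a Brownian stopping problem, and the nondegeneracy condition of \cite{ELM} is not needed. The stopping problem is solved by the exit time from a bounded region. If the deviation from the target diffuses in at least two directions, no ellipsoid is optimal, nor is any other smooth convex body.

Second, we determine how far the formula of \cite{ELM} is from this minimum. For one asset the ratio is $(6/\pi)^{1/3}\approx1.24$. We show that the worst ratio over all dimensions lies between $1.77$ and $2.35$, and that two assets suffice to approach it. The ratio of the local cost rates is close to one if and only if an explicit concentration index is small. For portfolios that satisfy a diversification condition, the relative gain from optimal timing is of exact order $m^{-4/5}$. This exponent comes from the kinks of the proportional cost: it pays to trade when unusually many positions are close to their targets.

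Third, we reduce the dimension of the problem. Rules that monitor the time since the last trade and $k$ principal components are optimal up to a relative error $O(k^{-1/2}\log^{3/2}k)$. The constant depends neither on the market nor on the number of assets. Time-based rules are the case $k=0$ of this hierarchy. No uniform bound can be of smaller order than $k^{-4/5}$; the exact rate remains open.

All optimality statements refer to full rebalancing. We make no claim about strategies that trade only part of the way.

Section~\ref{s:model} describes the model and Section~\ref{s:main} states the results. Section~\ref{s:ex} discusses markets with one, two, and many risky assets. The proofs are in Appendix~\ref{s:proofs}.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$-norm, and $\|\cdot\|_2$ for the norm of $L^2(\Prob)$. The rows of a matrix $\beta$ are the column vectors $\beta^i$, and $\|\beta\|_{2,1}=\sum_i|\beta^i|$. Symmetric matrices are ordered as quadratic forms, and $\tr P^2$ means $\tr(P^2)$. Positive constants $c,C$ may change from line to line. They are \emph{universal} if they depend on nothing, and carry a subscript $K$ if they depend only on $K$.

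\section{Model}\label{s:model}

\subsection{Market}
We use the setting of \cite{ELM}. Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. There is a safe asset with price one. The $m$ risky assets and a state variable with values in $E\subset\R^p$ follow
\[
\frac{dS^i_t}{S^i_t}=\mu^i(Y_t)\,dt+\sigma^i(Y_t)^\top dB_t,\qquad dY_t=\mu_Y(Y_t)\,dt+\sigma_Y(Y_t)\,dB_t .
\]

\begin{myassump}\label{a1}
The functions $\mu,\sigma,\mu_Y,\sigma_Y$ are twice continuously differentiable, and bounded on $E$ together with these derivatives. The matrix $\Sigma=\sigma\sigma^\top$ is uniformly elliptic on $E$.
\end{myassump}

\subsection{Frictionless Optimization}
For a horizon $T$ and a risk aversion $\gamma>0$, a wealth process $V$ is evaluated by
\begin{equation}\label{crit}
F=\frac1T\,\E\left[\int_0^T\frac{dV_t}{V_{t-}}-\frac\gamma2\int_0^T\frac{d[V]_t}{V_{t-}^2}\right].
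\end{equation}
Without frictions, the maximum $F^*$ is attained by the Merton weights $w^*_t=w^*(Y_t)$, where $w^*=\Sigma^{-1}\mu/\gamma$.

\begin{myassump}\label{a2}
On $E$, we have $w^{*,i}\ge0$ for all $i$ and $\sum_iw^{*,i}\le1$.
\end{myassump}

Both assumptions are in force throughout. By It\^o's formula, $w^*_t$ has a bounded drift and a bounded continuous diffusion matrix $\tilde\sigma(Y_t)$. As in \cite{ELM}, let $\beta(y)$ be the $m\times d$ matrix with rows
\begin{equation}\label{beta}
\beta^i=\tilde\sigma^i-w^{*,i}\Big(\sigma^i-\sum_{l}w^{*,l}\sigma^l\Big).
\end{equation}
It is the diffusion matrix of the deviation from the target just after a trade.

\subsection{Introducing Transaction Costs}

\begin{mydef}
A \emph{rebalancing rule} is any sequence $\btau$ of stopping times $0=\tau_0\le\tau_1\le\cdots$ that increases strictly while finite and tends to infinity almost surely.
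\end{mydef}

The investor starts at $w^*_0$ and does not trade between these times. Denote her risky weights by $w_t$ and put $X_t=w^*_t-w_t$. At each $\tau_j\in(0,T)$ she trades the fractions $\Delta L_j\in\R^m$ of her wealth and pays the fraction $\vep|\Delta L_j|_1$, where $\vep\in(0,1/4)$. The trade restores the Merton weights after costs:
\begin{equation}\label{trade}
\Delta L_j+\vep|\Delta L_j|_1\,w^*_{\tau_j}=X_{\tau_j-}.
\end{equation}
This equation has a unique solution by the contraction principle. Let $F^\vep(\btau)$ be the resulting value of \eqref{crit}. We minimize the loss
\[
\mathcal L^\vep(\btau)=T\big(F^*-F^\vep(\btau)\big)\in[0,\infty].
\]

\section{Main Results}\label{s:main}

The decomposition of the loss in \cite[Proposition 3.1]{ELM} extends to all rules.

\begin{myprop}\label{p:dec}
Uniformly over all rebalancing rules, $\mathcal L^\vep(\btau)=(1+O(\vep))J^\vep(\btau)$, where
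\[
J^\vep(\btau)=\E\Big[\vep\sum_{0<\tau_j<T}|X_{\tau_j-}|_1+\frac\gamma2\int_0^TX_t^\top\Sigma(Y_t)X_t\,dt\Big].
\]
\end{myprop}
\begin{proof}See Section~\ref{ss:dyn}.\end{proof}

Freezing the coefficients during one waiting period leads to a local problem. Let $W$ be a $d$-dimensional Brownian motion, and let $\mathcal T$ be the set of its bounded stopping times with positive mean. For $\tau\in\mathcal T$, the cost per unit of time is
\[
\ell(\tau;\beta,\Sigma)=\frac1{\E\tau}\,\E\Big[|\beta W_\tau|_1+\frac\gamma2\int_0^\tau W_t^\top\beta^\top\Sigma\beta W_t\,dt\Big].
\]
Let $\lambda=\lambda(\beta,\Sigma)$ be the infimum of $\ell$ over $\mathcal T$. By truncation, integrable stopping times give the same infimum. For an orthogonal projection $\Pi$ of $\R^d$, let $\lambda_\Pi$ be the infimum over those $\tau\in\mathcal T$ that are stopping times of $\Pi W$. Let $\lambda_k$ be the infimum of $\lambda_\Pi$ over projections of rank at most $k$. We abbreviate $\lambda(y)=\lambda(\beta(y),\Sigma(y))$, and likewise for $\lambda_k$.

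For $k=0$ the stopping times are deterministic, so that
\[
\lambda_0=\frac32\Big(\sqrt{\tfrac2\pi}\,\|\beta\|_{2,1}\Big)^{2/3}\Big(\frac\gamma2\tr(\beta^\top\Sigma\beta)\Big)^{1/3}.
\]
The optimal time-based cost of \cite[Theorem 3.4]{ELM} is exactly $\TC_0=\E\int_0^T\lambda_0(Y_t)\,dt$.

\begin{mydef}
A \emph{$k$-factor rule} consists of a finite Borel partition $E_1,\dots,E_n$ of $E$ and $\vartheta_1,\dots,\vartheta_n\in\mathcal T$, where $\vartheta_l$ is a stopping time of $\Pi_lW$ for a projection of rank at most $k$. Viewing $\vartheta_l$ as a function of the path, its trading times $\btau^\vep$ are
\[
\tau_{j+1}=\tau_j+\vep^{2/3}\,\vartheta_l\Big(\vep^{-1/3}\big(B_{\tau_j+\vep^{2/3}\,\cdot}-B_{\tau_j}\big)\Big)\quad\text{on }\{Y_{\tau_j}\in E_l\}.
\]
\end{mydef}

\begin{mythm}\label{t:main}
Under Assumptions~\ref{a1} and~\ref{a2}, with the infimum taken over all rebalancing rules,
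\[
\lim_{\vep\downarrow0}\ \vep^{-2/3}\inf_{\btau}\mathcal L^\vep(\btau)=\TC^*:=\E\int_0^T\lambda(Y_t)\,dt .
\]
Moreover, for all $k\ge0$ and $\delta>0$ there is a $k$-factor rule with
\[
\limsup_{\vep\downarrow0}\ \vep^{-2/3}\mathcal L^\vep(\btau^\vep)\le\E\int_0^T\lambda_k(Y_t)\,dt+\delta .
\]
\end{mythm}
\begin{proof}See Section~\ref{ss:main}.\end{proof}

The remaining results hold for any fixed $\beta\neq0$ and positive definite $\Sigma$. (If $\beta=0$, all cost rates vanish.) The first one describes the optimizer.

\begin{mythm}\label{t:region}
There is a bounded symmetric Borel neighbourhood $D$ of the origin in the range of $\beta$ such that the exit time of $\beta W$ from $D$ attains $\lambda$. If $\beta$ has rank at least two, no bounded convex domain with smooth boundary has this property.
\end{mythm}
\begin{proof}See Section~\ref{ss:region}.\end{proof}

To compare $\lambda$ with $\lambda_0$, define
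\[
p_i=\frac{|\beta^i|}{\|\beta\|_{2,1}},\qquad u_i=\frac{\beta^i}{|\beta^i|},\qquad P=\sum_ip_iu_iu_i^\top,\qquad R=\frac{\beta^\top\Sigma\beta}{\tr(\beta^\top\Sigma\beta)},
\]
where zero rows are left out of all sums. Both matrices have trace one. They describe how turnover and tracking error, respectively, are spread over the Brownian shocks. Optimizing over the Brownian rescalings of a stopping time gives
\begin{equation}\label{scaling}
\Big(\frac\lambda{\lambda_0}\Big)^3=\pi\inf_{\tau\in\mathcal T}\frac{a(\tau)^2\,b(\tau)}{(\E\tau)^3},\qquad a(\tau)=\sum_ip_i\E|u_i^\top W_\tau|,\quad b(\tau)=\E\int_0^\tau W_t^\top RW_t\,dt .
\end{equation}
The \emph{concentration index} is
\[
\Theta=\tr P^2+\tr R^2\in[2/m,2].
\]
We call $(\beta,\Sigma)$ \emph{$K$-diversified} if $P+R\le (K/m)I$ and $p_i\ge1/(Km)$ for $i=1,\dots,m$.

\begin{mythm}\label{t:comp}
The following hold for all $m$ and $d$.
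\begin{enumerate}
\item[(i)] $\lambda\le\lambda_0\le\big(\frac{81}{2\pi}\big)^{1/3}\lambda<2.35\,\lambda$.
\item[(ii)] With universal constants, $c\,\Theta^2\le1-\lambda/\lambda_0\le C\,\Theta^{4/5}$.
\item[(iii)] If $(\beta,\Sigma)$ is $K$-diversified, then $c_K\,m^{-4/5}\le1-\lambda/\lambda_0\le C_K\,m^{-4/5}$.
\end{enumerate}
\end{mythm}
\begin{proof}See Section~\ref{ss:comp}.\end{proof}

Together with Theorem~\ref{t:main}, this measures the rule of \cite{ELM} against all stopping times. We have $\TC^*\le\TC_0\le2.35\,\TC^*$ and
\[
c\,\E\int_0^T(\lambda_0\Theta^2)(Y_t)\,dt\le\TC_0-\TC^*\le C\,\E\int_0^T(\lambda_0\Theta^{4/5})(Y_t)\,dt,
\]
where the integrands are zero if $\beta=0$. In particular, the time-based rule can be strictly improved whenever $\TC_0>0$. By (iii) and the examples of Section~\ref{ss:many}, the exponent $4/5$ is sharp.

If $\Theta$ is not small, a few factors deliver almost all of the gain.

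\begin{mythm}\label{t:factor}
Let $k\ge2$ be an integer and let $\Pi$ be an orthogonal projection with $(I-\Pi)(P+R)(I-\Pi)\le(2/k)I$. Then, with a universal constant,
\[
\lambda_\Pi\le\Big(1+C\,\frac{(\log k)^{3/2}}{\sqrt k}\Big)\lambda .
\]
This applies to the projection onto the $k\wedge d$ leading eigenvectors of $P+R$, so the same bound holds for $\lambda_k$. Conversely, for every $k\ge1$ there is a Black--Scholes market with $\lambda_k\ge(1+ck^{-4/5})\lambda$, where $c$ is universal.
\end{mythm}
\begin{proof}See Section~\ref{ss:factor}.\end{proof}

The unobserved components of $W$ can be integrated out of $\ell$ in closed form. Computing $\lambda_\Pi$ for a projection of rank $k$ is therefore a stopping problem in $k$ space variables and time, however large $m$ is.

\section{Examples and Implications}\label{s:ex}

\subsection{Single Asset}
For $m=1$, put $Z=u_1^\top W_\tau$. Then $a=\E|Z|$, $b=\E Z^4/6$, and $\E\tau=\E Z^2$. H\"older's inequality gives $a^2b\ge(\E\tau)^3/6$, with equality for symmetric exit times. Hence $\lambda_0/\lambda=(6/\pi)^{1/3}$, in agreement with \cite{ELM,F}.

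\subsection{Two Risky Assets}
Let $\kappa$ be the supremum of $\lambda_0/\lambda$ over all dimensions and parameters. Write $R=\sum_jp'_jv_jv_j^\top$ for the spectral decomposition. Then $a+b$ is a convex combination of the costs
\[
\E\Big[|u^\top W_\tau|+\int_0^\tau(v^\top W_t)^2dt\Big],\qquad (u,v)=(u_i,v_j).
\]
By scaling, $\lambda/\lambda_0$ is a universal multiple of $\inf_\tau(a+b)/\E\tau$. The worst case is therefore bounded by that of a single pair of unit vectors $u,v$. By conditioning on the other components of $W$, we may take these vectors in $\R^2$.

Every pair with $u\ne\pm v$ is a limit of Black--Scholes markets. Take $\sigma^1=u$, $\sigma^2=n^2v$, $w^*=(1/2,n^{-3})^\top$, and $\mu=\gamma\Sigma w^*$. As $n\to\infty$, we get $\beta^1\to-u/4$, $n\beta^2\to-v$, $p_1\to1$, and $R\to vv^\top$. So $a(\tau)$ and $b(\tau)$ converge for each $\tau\in\mathcal T$. The pairs $u=\pm v$ give the ratio $(6/\pi)^{1/3}$, which is exceeded below. Thus $\kappa$ is also the supremum over Black--Scholes markets with two risky assets.

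For $u\perp v$, the Brownian motions $x=u^\top W$ and $y=v^\top W$ are independent. Let $\zeta$ be the exit time of $y$ from $(-1,1)$. Let $\tau$ be the minimum of $\zeta$ and the first zero of $x$ after $|x|$ has reached $\delta$. Then $a(\tau)\le\delta$ by optional stopping. Reaching $\delta$ takes mean time $\delta^2$. The subsequent excursion lasts longer than $t$ with a probability that is bounded by, and asymptotic to, $\delta\sqrt{2/(\pi t)}$. For $f(y)=1$ and $f(y)=y^2$, dominated convergence and the cosine expansion of the killed semigroup give
\[
\lim_{\delta\downarrow0}\frac1\delta\,\E\int_0^\tau f(y_t)\,dt=\int_0^\infty\sqrt{\frac2{\pi t}}\,\E[f(y_t);t<\zeta]\,dt=\sum_{n\ge0}\frac4{k_n}\int_0^1f(y)\cos(k_ny)\,dy,
\]
with $k_n=(n+\frac12)\pi$. The two values are
\[
4\sum_{n\ge0}(-1)^nk_n^{-2}>1.484,\qquad 4\sum_{n\ge0}(-1)^n\big(k_n^{-2}-2k_n^{-4}\big)<0.186 .
\]
Now \eqref{scaling} and Theorem~\ref{t:comp}(i) yield $1.77<\kappa<2.35$.

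\subsection{Many Risky Assets}\label{ss:many}
Consider $m\ge3$ Black--Scholes assets with equal volatilities, pairwise correlation $\varrho\in[0,1)$, and $\sigma=\Sigma^{1/2}$. Choose $\mu$ so that all Merton weights equal $x/m$, where $x\in(0,1]$. Then $\beta=-\frac xm(I-\frac xm\mathbf1\mathbf1^\top)\sigma$ and $p_i=1/m$. Up to normalization, the eigenvalues on $\mathbf 1^\perp$ and on $\mathbf 1$ are
\[
P:\quad 1-\varrho,\ \ (1-x)^2(1-\varrho+m\varrho);\qquad R:\quad(1-\varrho)^2,\ \ (1-x)^2(1-\varrho+m\varrho)^2 .
\]

If the assets are independent ($\varrho=0$), or if the investor holds no cash ($x=1$), then $P,R\le I/(m-1)$. The market is $4$-diversified, and optimal timing saves a fraction of exact order $m^{-4/5}$.

If instead $\varrho>0$ and $x<1$ are fixed, then $\tr R^2\to1$ as $m\to\infty$. The relative loss of the time-based rule stays bounded away from zero. However, Theorem~\ref{t:factor} applies with $k=m-1$ to the projection onto $\mathbf1$. Watching the clock and the market factor is thus optimal up to a relative error $O(m^{-1/2}\log^{3/2}m)$.

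\appendix
\section{Proofs}\label{s:proofs}

In Sections~\ref{ss:dyn}, \ref{ss:main}, and~\ref{ss:region}, constants may depend on the market, but not on $\vep$ or the rebalancing rule unless that rule has been fixed. Elsewhere they are universal.

\subsection{Portfolio Dynamics}\label{ss:dyn}
Between trades the weights stay in the unit simplex. By It\^o's formula,
\begin{equation}\label{dyn}
dX_t=\alpha_t\,dt+\tilde\beta_t\,dB_t,\qquad|\alpha_t|\le C,\qquad|\tilde\beta_t-\beta(Y_t)|\le C|X_t|,
\end{equation}
where $\tilde\beta_t$ is given by \eqref{beta} with $w_t$ in place of the weights $w^*$. Moreover, $|X_t|_1\le2$, and $X$ jumps to zero at each trade.

\begin{proof}[Proof of Proposition~\ref{p:dec}]
The relative jump of wealth at $\tau_j$ is $-\vep|\Delta L_j|_1$. Since $\mu=\gamma\Sigma w^*$, completing the square gives
\[
\mathcal L^\vep=\E\Big[\sum_{0<\tau_j<T}\Big(\vep|\Delta L_j|_1+\frac\gamma2\vep^2|\Delta L_j|_1^2\Big)+\frac\gamma2\int_0^TX_t^\top\Sigma(Y_t)X_t\,dt\Big].
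\]
By \eqref{trade}, $(1-\vep)|\Delta L_j|_1\le|X_{\tau_j-}|_1\le(1+\vep)|\Delta L_j|_1$. As $X$ is bounded, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}
We use twice that an infimum of continuous functions on a subset of a Euclidean space is the infimum of a countable subfamily. This follows from the Lindel\"of property. Such an infimum is upper semicontinuous; in particular, $\lambda$ is.

\begin{mylemma}\label{l:super}
Let $Q(x)=x^\top Ax$ with $A\ge0$ and $\bar Q=\tr(\beta^\top A\beta)>0$. For $\theta>0$, put $\psi_\theta(y)=(3\theta-y)_+^2/(6\bar Q)$. Then, for every $x$ and $y_t=Q(x+\beta W_t)$, the process $\psi_\theta(y_t)+\int_0^t(\theta-y_s)\,ds$ is a supermartingale.
\end{mylemma}
\begin{proof}
The process $y$ has drift $\bar Q$, and $d\langle y\rangle_t\le4\bar Qy_t\,dt$ by the Cauchy--Schwarz inequality. The function $\psi_\theta$ is convex with a Lipschitz derivative. So the drift of $\psi_\theta(y_t)$ is at most $\bar Q(\psi_\theta'+2y\psi_\theta'')=(y-\theta)\mathbf1_{\{y<3\theta\}}$, evaluated at $y_t$. This is at most $y_t-\theta$.
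\end{proof}

The lower bound rests on smooth test functions. The difficulty is to regularize the value function without violating the constraint $U\le|\cdot|_1$ near its kink at the origin.

\begin{mylemma}\label{l:test}
Fix $\beta$, a positive definite $\Sigma$, and $\delta>0$. There is $U\in C^2(\R^m)$ with bounded first and second derivatives, $U(0)=0$, and $U\le|\cdot|_1$, such that
\[
\tfrac12\tr\big(\beta'^\top D^2U(x)\beta'\big)+\tfrac\gamma2x^\top\Sigma'x\ge\lambda(\beta',\Sigma')-\delta
\]
for all $x\in\R^m$ and all $(\beta',\Sigma')$ in a neighbourhood of $(\beta,\Sigma)$.
\end{mylemma}
\begin{proof}
If $\beta=0$, take $U=0$ and use upper semicontinuity. Otherwise let $Q(x)=\frac\gamma2x^\top\Sigma x$ and
\[
j(x,\tau)=\E\Big[|x+\beta W_\tau|_1+\int_0^\tau\big(Q(x+\beta W_t)-\lambda\big)dt\Big],\qquad v(x)=\inf_{\tau\in\mathcal T\cup\{0\}}j(x,\tau).
\]
Then $v$ is even, $v\le|\cdot|_1$, and $v(0)=0$ by the definition of $\lambda$.

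To compute $v(z)$, it suffices to consider $\tau$ with $j(z,\tau)\le|z|_1$. For these, Jensen's inequality gives $\E\int_0^\tau(Q(z+\beta W_t)-\lambda)dt\le0$. Lemma~\ref{l:super} with $\theta=\lambda+1$ then shows that $\E\tau\le C$. Hence also $\E\int_0^\tau Q(z+\beta W_t)dt\le C$, uniformly in $z$. Using the same $\tau$ at $z\pm x$, we obtain
\[
v(z+x)-v(z)\le C(|x|+|x|^2),\qquad v(z+x)+v(z-x)-2v(z)\le2|x|_1+C|x|^2 .
\]
The first inequality shows that $v$ is Lipschitz. Furthermore,
\begin{equation}\label{dpp}
v(x)\le\E\Big[v(x+\beta W_h)+\int_0^h\big(Q(x+\beta W_t)-\lambda\big)dt\Big],\qquad h>0 .
\end{equation}
Indeed, write $v=\inf_nj(\cdot,\vartheta_n)$, wait until time $h$, apply the best of $\vartheta_1,\dots,\vartheta_n$, and let $n\to\infty$.

Let $v_\eta$ be the convolution of $v$ with a smooth even probability density supported in the ball of radius $\eta$. Its first and second derivatives are bounded. Convolving \eqref{dpp} and letting $h\downarrow0$ gives
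\[
\tfrac12\tr(\beta^\top D^2v_\eta\,\beta)+Q\ge\lambda-C\eta^2 .
\]
Since $v_\eta$ is even, the bound on second differences gives $v_\eta(x)-v_\eta(0)\le|x|_1+C|x|^2$. Lipschitz continuity gives $v_\eta(x)-v_\eta(0)\le|x|_1+C\eta$. As $\min(|x|^2,\eta)\le\sqrt\eta\,|x|_1$, the function
\[
U=\frac{v_\eta-v_\eta(0)}{\chi},\qquad \chi=1+C\sqrt\eta>1,
\]
satisfies $U\le|\cdot|_1$. For small $\eta$, it also satisfies $\frac12\tr(\beta^\top D^2U\beta)+Q/\chi\ge\lambda-\delta/2$. The claim follows because $D^2U$ is bounded, $\Sigma'\ge\Sigma/\chi$ near $\Sigma$, and $\lambda$ is upper semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:dec}, we may replace $\mathcal L^\vep$ by $J^\vep$.

\emph{Step 1: Lower bound.} Fix $\delta>0$. The closure of $\{(\beta(y),\Sigma(y)):y\in E\}$ is compact. Cover it with finitely many neighbourhoods from Lemma~\ref{l:test}. There is $\eta>0$ such that the $\eta$-ball around each of its points lies in one of them. Put $t_l=lT/n$. At time $t_l$, choose measurably a test function $U$ that is valid on the $\eta$-ball around $(\beta,\Sigma)(Y_{t_l})$. Let $\Omega_n$ be the event that, for some $l$, the coefficients leave this ball during $[t_l,t_{l+1}]$. By continuity of the paths, $\Prob(\Omega_n)\to0$.

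Take any rule and apply It\^o's formula to $\vep^{4/3}U(\vep^{-1/3}X_t)$ on each $(t_l,t_{l+1}]$. At a trade, this process falls by at most $\vep|X_{\tau_j-}|_1$. The boundary terms and the term involving $\alpha_t$ are $O(\vep)$, and the stochastic integral is a martingale. Hence \eqref{dyn} and Lemma~\ref{l:test} give
\[
\vep^{-2/3}J^\vep\ge\TC^*-\delta T-C\,\Prob(\Omega_n)-C\,\E\int_0^T|X_t|\,dt-Cn\vep^{1/3},
\]
where $C$ depends on $\delta$. It suffices to consider rules with $J^\vep\le\vep^{2/3}\TC^*$. For these, $\E\int_0^T|X_t|dt=O(\vep^{1/3})$ by ellipticity. Now let $\vep\downarrow0$, then $n\to\infty$, and then $\delta\downarrow0$.

\emph{Step 2: Upper bound.} Write $\lambda_k=\inf_l\ell(\vartheta_l;\cdot)$, where each $\vartheta_l$ uses at most $k$ factors. The continuous functions $\lambda^{(n)}=\min_{l\le n}\ell(\vartheta_l;\cdot)$ decrease to $\lambda_k$. Fix $n$ and consider the rule that applies the best of $\vartheta_1,\dots,\vartheta_n$ after each trade. Its waiting times are at most $C\vep^{2/3}$ and have conditional means at least $c\vep^{2/3}$. So the number $N$ of periods starting before $T$ satisfies $\E N\le C\vep^{-2/3}$.

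Let $\underline t$ be the last $\tau_j\le t$, and put $\hat X_t=\beta(Y_{\underline t})(B_t-B_{\underline t})$. Summing over the periods gives
\[
\E\int_0^T|X_t|^2dt=O(\vep^{2/3}),\qquad\E\int_0^T|\hat X_t|^4dt=O(\vep^{4/3}).
\]
Let $e_j$ be the supremum of $|X-\hat X|$ over $[\tau_j,\tau_{j+1}\wedge T)$. By Doob's inequality, \eqref{dyn}, and bounded convergence,
\[
\E\sum_{j<N}e_j^2\le C\vep^{2/3}+C\,\E\int_0^T|\tilde\beta_t-\beta(Y_{\underline t})|^2dt\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality, replacing $X$ by $\hat X$ and then $\Sigma(Y_t)$ by $\Sigma(Y_{\underline t})$ changes $J^\vep$ by $o(\vep^{2/3})$. Complete the last period, which can only increase the cost, and condition on the start of each period. Brownian scaling yields
\[
\vep^{-2/3}J^\vep\le\E\sum_{j<N}\lambda^{(n)}(Y_{\tau_j})(\tau_{j+1}-\tau_j)+o(1)\longrightarrow\E\int_0^T\lambda^{(n)}(Y_t)\,dt .
\]
Taking $n$ large proves the second assertion. With $k=d$, it completes the proof of the first.
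\end{proof}

\subsection{The Local Problem}
Put $c_0=\sqrt{2\pi}/3$ and
\[
g(x)=c_0\sum_ip_i|u_i^\top x|,\quad q(x)=\tfrac23x^\top Rx,\quad H_t=g(W_t)+\int_0^tq(W_s)\,ds,\quad\rho(\tau)=\frac{\E H_\tau}{\E\tau}.
\]
Measure time in units of the optimal deterministic waiting time. By Brownian scaling, $\ell$ becomes $\lambda_0\rho$. Therefore $r:=\lambda/\lambda_0$ and $r_\Pi:=\lambda_\Pi/\lambda_0$ are the corresponding infima of $\rho$. For deterministic times,
\begin{equation}\label{e}
\E H_t=\frac{2\sqrt t+t^2}3=t+e(t),\qquad e(t)=\tfrac13\sqrt t\,(\sqrt t-1)^2(\sqrt t+2).
\end{equation}
As before, $R=\sum_jp_j'v_jv_j^\top$. The next lemma removes very short waiting periods.

\begin{mylemma}\label{l:merge}
Let $\tau\in\mathcal T$ be a stopping time of $\Pi W$ with $\rho(\tau)\le1$, and let $s\in(0,1]$. There is a stopping time $\tau'\in\mathcal T$ of $\Pi W$ with $\tau'\ge s$ and $\rho(\tau')\le\rho(\tau)+C\sqrt s$.
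\end{mylemma}
\begin{proof}
Apply $\tau$ repeatedly to the increments of $W$. This gives renewal times $0=T_0\le T_1\le\cdots$. Let $N=\sum_{n\ge0}\mathbf1_{\{T_n<s\}}$ and $\tau'=T_N$. This time is bounded, and $\E\tau'=\E N\,\E\tau$ by Wald's identity. Since
\[
\frac{N^2}2\le\sum_{n\ge0}\mathbf1_{\{T_n<s\}}\sum_{l\ge n}\mathbf1_{\{T_l-T_n<s\}},
\]
we have $\|N\|_2\le\sqrt2\,\E N$. Subadditivity of $g$ gives $\E g(W_{\tau'})\le\E N\,\E g(W_\tau)$. On $[T_n,T_{n+1})$, split $W_t=(W_t-W_{T_n})+W_{T_n}$. The first parts have total running cost $\E N\,\E\int_0^\tau q(W_t)dt$. The second parts have total running cost
\[
\E\tau\;\E\sum_{n<N}q(W_{T_n})\le\E\tau\,\|N\|_2\,\Big\|\sup_{t\le s}q(W_t)\Big\|_2\le Cs\,\E\tau',
\]
by Doob's inequality and $\tr R=1$. Minkowski's inequality concludes the proof.
\end{proof}

\begin{mylemma}\label{l:cov}
Let $\Phi$ be a square-integrable functional of a real Brownian path with $\Phi(-\omega)=\Phi(\omega)$, and put $\Phi^i=\E[\Phi(u_i^\top W)\,|\,\Pi W]$. Then $\Cov(\Phi^i,\Phi^j)\ge0$ and
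\[
\Var\Big(\sum_ip_i\Phi^i\Big)\le\Var(\Phi)\,\tr(\Pi P\Pi)^2 .
\]
The same holds with $(p_j',v_j,R)$ in place of $(p_i,u_i,P)$.
\end{mylemma}
\begin{proof}
Only even orders occur in the Wiener chaos expansion $\Phi=\sum_n\Phi_n$. Hence
\[
\Cov(\Phi^i,\Phi^j)=\sum_{n=2,4,\dots}\|\Phi_n\|_2^2\,(u_i^\top\Pi u_j)^n\in\big[0,\Var(\Phi)(u_i^\top\Pi u_j)^2\big].
\]
Multiply by $p_ip_j$ and sum.
\end{proof}

\subsection{Proof of Theorem~\ref{t:region}}\label{ss:region}
\begin{proof}
The component of $W$ in the kernel of $\beta$ does not enter the cost and can be removed by conditioning. So assume that $\beta$ is injective. Then $g$ is a norm, $R$ is positive definite, and it suffices to prove the assertions for $W$ and $\rho$.

\emph{Step 1: Existence.} Put
\[
\Gamma_\theta(x)=\theta\,x^\top Rx-\tfrac19\sum_jp'_j(v_j^\top x)^4-g(x).
\]
For $\theta\in(r,2]$, It\^o's formula gives
\[
\phi_\theta(x):=\sup_\tau\E\,\Gamma_\theta(x+W_\tau)-\Gamma_\theta(x)=\sup_\tau\E\Big[\int_0^\tau\big(\theta-q(x+W_t)\big)dt+g(x)-g(x+W_\tau)\Big].
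\]
By Lemma~\ref{l:super} and the convexity of $g$, nothing is gained by continuing after the exit from the ellipsoid $\mathcal E=\{q<6\}$. This is thus a stopping problem with a bounded continuous reward for Brownian motion absorbed at $\partial\mathcal E$. Its value is lower semicontinuous. In this situation, the first entry into the set where value and reward agree is optimal \cite[Corollary 2.9]{PS}. That is, the exit time $\tau_\theta$ from the open set $D_\theta=\{\phi_\theta>0\}\subset\mathcal E$ is optimal. These sets are symmetric and increase with $\theta$. They contain $0$ because $\theta>r$.

Let $\Lambda$ be the largest radius of $\mathcal E$ and let $|x|\le\Lambda$. Starting from $x$, use the exit time $\tau_\theta$ of $W$ itself. The pairs $(W,\tau_\theta)$ and $(-W,\tau_\theta)$ have the same law. For real $y,z$ with $|y|,|z|\le\Lambda$,
\[
|y|+|z|-\tfrac12\big(|y+z|+|y-z|\big)=\min(|y|,|z|)\ge|y|z^2/\Lambda^2 .
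\]
Since $\E(u_i^\top W_{\tau_\theta})^2=\E\tau_\theta$, it follows that
\[
\phi_\theta(x)\ge\phi_\theta(0)+\E\tau_\theta\,\big(g(x)/\Lambda^2-q(x)\big).
\]
So all $D_\theta$ contain a fixed ball around the origin. The exit time from $D=\bigcap_{\theta>r}D_\theta$ is $\tau^*=\lim_{\theta\downarrow r}\tau_\theta$, and it is positive. Bounded convergence gives $r\,\E\tau^*-\E H_{\tau^*}=\E\,\Gamma_r(W_{\tau^*})\ge0$. Hence $\tau^*$ is optimal.

\emph{Step 2: Smooth convex domains.} Let $d\ge2$, and suppose that a bounded smooth convex domain $D\ni0$ is optimal. Let $h$ be harmonic in $D$ with boundary values $\Gamma_r$, so that $h(0)=0$. Then $h\ge\Gamma_r$ in $D$. Otherwise, stopping also on a small ball where $h<\Gamma_r$ would give $\rho<r$.

Choose $x_0\in\partial D$ with $u_i^\top x_0=0$ for some $i$ with $p_i>0$. This hyperplane contains an interior point of $D$, so it is not tangent to $\partial D$. Moreover, on $\partial D$,
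\[
\Gamma_r(x)\le\Gamma_r(x_0)+\xi^\top(x-x_0)-c|u_i^\top x|+C|x-x_0|^2
\]
for some vector $\xi$. The Poisson kernel of a bounded smooth domain is comparable to $\operatorname{dist}(z,\partial D)/|z-x|^d$, see \cite{Kr}. Integrating against it, with $\nu$ the inner normal at $x_0$, gives
\[
h(x_0+t\nu)\le\Gamma_r(x_0)+Ct-ct\log(1/t)
\]
for small $t>0$. As $\Gamma_r$ is locally Lipschitz, this contradicts $h\ge\Gamma_r$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:comp}}\label{ss:comp}

\begin{proof}[Proof of (i)]
We use a special function of the kind introduced by Burkholder \cite{Bu} for weak-type inequalities. Let $u,v$ be unit vectors, and put $x=u^\top W$ and $z=v^\top W$. After adding a dimension if necessary, there is a coordinate $y$ of $W$, independent of $x$, with $z^2\le x^2+y^2$. Let $\theta=6^{-1/3}$ and
\[
h_t=|x_t|+\theta(y_t^2-x_t^2),\qquad\zeta=\inf\{t:h_t=1/(4\theta)\}.
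\]
Before $\zeta$ we have $|x_t|<1/(2\theta)$, and therefore $h_t\ge\theta(x_t^2+y_t^2)\ge\theta z_t^2$. Also, $1/(4\theta)=3\theta^2/2$ is the maximum of $z\mapsto\theta z^2-z^4/6$. Thus $h_{\tau\wedge\zeta}\ge\theta z_\tau^2-z_\tau^4/6$ for every $\tau\in\mathcal T$. Since $y^2-x^2$ is a martingale,
\[
\theta\,\E\tau-\E\int_0^\tau z_t^2\,dt\le\E h_{\tau\wedge\zeta}=\E|x_{\tau\wedge\zeta}|\le\E|x_\tau| .
\]
Averaging over $(u_i,v_j)$ with weights $p_ip_j'$ gives $a+b\ge\theta\,\E\tau$. Optimizing over rescalings of $\tau$ gives $3(a^2b/4)^{1/3}\ge\theta\,\E\tau$. By \eqref{scaling}, $r^3\ge2\pi/81$.
\end{proof}

The upper bounds in (ii) and (iii) follow from the next proposition with $\Pi=I$, because $\Theta\le2K/m$ in the $K$-diversified case. Its proof balances a parabola against local fluctuations, as in the peeling argument of Kim and Pollard \cite{KP}.

\begin{myprop}\label{p:upper}
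With $\Theta_\Pi=\tr(\Pi P\Pi)^2+\tr(\Pi R\Pi)^2$, we have $1-r_\Pi\le C\big(\Theta_\Pi^{4/5}+\tr R^2\big)$.
\end{myprop}
\begin{proof}
\emph{Step 1: Fluctuations.} Let $L^i$ be the local time of $u_i^\top W$ at zero. By Tanaka's formula, $H$ differs by a martingale from
\[
A_t=c_0\sum_ip_iL^i_t+\int_0^tq(W_s)\,ds .
\]
Let $Z_t=\E[A_t\,|\,\Pi W]-\E A_t$. Integrating out $(I-\Pi)W$ gives a continuous version. For a real Brownian motion $x$ with local time $L$, and for $0\le s<t\le9$,
\[
\E(L_t-L_s)^2=\frac1\pi\iint_{s<t_1<t_2<t}\frac{dt_1\,dt_2}{\sqrt{t_1(t_2-t_1)}}\le\frac{C(t-s)^{3/2}}{\sqrt t}.
\]
The second moment of $\int_s^tx_{t'}^2\,dt'$ is at most $3t^2(t-s)^2$, so it obeys the same bound. By Lemma~\ref{l:cov},
\[
\|Z_t-Z_s\|_2\le C\,\Theta_\Pi^{1/2}(t-s)^{3/4}t^{-1/4}.
\]
Split $[s,s+h]\subset(0,9]$ into $2^n$ equal parts. The largest of the $2^n$ increments has $L^2$-norm at most $C\Theta_\Pi^{1/2}2^{n/2}(2^{-n}h)^{3/4}s^{-1/4}$. Summing over $n$, and then over the intervals $[2^{-j-1}t,2^{-j}t]$, gives
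\begin{equation}\label{chain}
\Big\|\sup_{[s,s+h]}|Z-Z_s|\Big\|_2\le C\,\Theta_\Pi^{1/2}h^{3/4}s^{-1/4},\qquad\Big\|\sup_{[0,t]}|Z|\Big\|_2\le C(\Theta_\Pi t)^{1/2}.
\end{equation}

\emph{Step 2: Centering.} The function $e$ from \eqref{e} vanishes at $0$ and at $1$. We subtract a martingale so that the fluctuation vanishes there too. Let $M_t$ be the conditional expectation of $Z_1$ given $\Pi W$ up to time $t$, and put $\tilde Z=Z-M$. In one dimension,
\[
L_1-\E L_1=\int_0^1\big(\E[\operatorname{sgn}x_1\,|\,x_t]-\operatorname{sgn}x_t\big)dx_t,\qquad\int_0^1x_t^2\,dt-\frac12=\int_0^12(1-t)x_t\,dx_t .
\]
Stopped at time $t$, these integrals are even functionals with variance at most $Ct$. So Lemma~\ref{l:cov} gives $\|M_t\|_2^2\le C\Theta_\Pi t$. For $s\le1$ we also have $\|M_1-M_s\|_2\le\|Z_1-Z_s\|_2$, since $M_s$ is the best approximation of $Z_1$ at time $s$. Finally, $\tilde Z_t=(Z_t-Z_1)+(M_1-M_t)$, and $M$ is constant after time one. Doob's inequality and \eqref{chain} now yield
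\begin{equation}\label{two}
\Big\|\sup_{[0,t]}|\tilde Z|\Big\|_2\le C(\Theta_\Pi t)^{1/2}\quad(t\le1),\qquad\Big\|\sup_{t\in[1/2,9],\,|t-1|\le h}|\tilde Z_t|\Big\|_2\le C\,\Theta_\Pi^{1/2}h^{3/4}.
\end{equation}

\emph{Step 3: Peeling.} We claim that
\begin{equation}\label{peel}
\delta_1:=\E\sup_{t\le9}\big(|\tilde Z_t|-e(t)/2\big)_+\le C\,\Theta_\Pi^{4/5}.
\end{equation}
We may assume $\Theta_\Pi>0$. Use \eqref{two}, the bound $e(t)\ge c\sqrt t\,(t-1)^2$ on $[0,9]$, and $(y-z)_+\le y^2/(4z)$. For $j\ge1$, the interval $[2^{-j-1},2^{-j}]$ contributes at most $C\Theta_\Pi2^{-j/2}$. Within $[1/2,9]$, the set $\{|t-1|\le h\}$ contributes at most $C\Theta_\Pi^{1/2}h^{3/4}$. The set $\{2^jh\le|t-1|\le2^{j+1}h\}$, $j\ge0$, contributes at most $C\Theta_\Pi(2^jh)^{-1/2}$. Summing with $h=\Theta_\Pi^{2/5}$ proves \eqref{peel}.

\emph{Step 4: Conclusion.} Let $\tau\in\mathcal T$ be a stopping time of $\Pi W$, and put $\zeta=\tau\wedge9$. By Lemma~\ref{l:super} with $\theta=1$ and the convexity of $g$,
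\[
\E[H_\tau-\tau]\ge\E[H_\zeta-\zeta]-\tfrac14\E\big(3-q(W_9)\big)_+^2\ge\E[H_\zeta-\zeta]-18\tr R^2 .
\]
The last step is Chebyshev's inequality, as $q(W_9)$ has mean $6$ and variance $72\tr R^2$. Optional stopping gives $\E[H_\zeta-\zeta]=\E[e(\zeta)+\tilde Z_\zeta]$. With $\delta=\delta_1+18\tr R^2$, we obtain
\[
\E[H_\tau-\tau]\ge\tfrac12\E\,e(\tau\wedge9)-\delta .
\]
If $\delta>1/12$, the proposition is trivial. Otherwise let $s=(12\delta)^2$. For $t\ge s$ we have $\frac12e(t\wedge9)-\delta\ge-4\delta t$. This is clear for $t\ge1/4$, and follows from $e(t)\ge\sqrt t/6$ for $t\le1/4$. Thus $\rho(\tau)\ge1-4\delta$ whenever $\tau\ge s$. Lemma~\ref{l:merge} gives $r_\Pi\ge1-C\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
We inspect $G=\sqrt2\,W_{1/2}$ and then shift the trading date. For $t\in[3/4,5/4]$, let $f(t)=\E[H_t-t\,|\,W_s,\,s\le1/2]$. Then
\[
f'(t)=c_0\sum_ip_i\varphi_{t-1/2}(u_i^\top W_{1/2})+q(W_{1/2})+\tfrac23\big(t-\tfrac12\big)-1,
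\]
where $\varphi_t$ is the $N(0,t)$ density. Hence $|f''|\le C$, $\E f(1)=0$, and
\[
Z:=f'(1)=\frac13\sum_ip_i\big(\sqrt2\,e^{-(u_i^\top G)^2/2}-1\big)+\frac13\big(G^\top RG-1\big).
\]
Take $\tau=1-\eta\max(-1,\min(Z,1))$, with a small universal $\eta\le1/4$. Taylor's formula gives $\E[H_\tau-\tau]=\E f(\tau)\le-\frac\eta2\E\min(Z^2,1)$. So $1-r\ge c\,\E\min(Z^2,1)$.

In terms of Hermite polynomials, $\sqrt2e^{-x^2/2}=1-\frac14\mathrm{He}_2(x)+\frac1{32}\mathrm{He}_4(x)-\cdots$. Keeping the second and fourth chaos of $Z$ gives
\[
\E Z^2\ge\frac{\tr(4R-P)^2}{72}+\frac1{384}\sum_{i,j}p_ip_j(u_i^\top u_j)^4\ge\frac{\tr(4R-P)^2}{72}+\frac{(\tr P^2)^2}{384}\ge c\,\Theta^2 .
\]
The last step uses $8\tr R^2\le\tr(4R-P)^2+\tr P^2$ and $\tr(4R-P)^2\le17$. The first term of $Z$ is bounded by $1/3$. The second has fourth moment at most $C\Theta^2$. Hence, for $\Lambda\ge1$,
\[
\E Z^2\le\Lambda^2\,\E\min(Z^2,1)+C\Theta^2/\Lambda^2 .
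\]
A large universal $\Lambda$ gives $\E\min(Z^2,1)\ge c\Theta^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in (iii)]
At time one, we either trade or wait for a short time $\eta$. Let $Z$ be $\E[H_{1+\eta}-H_1\,|\,W_1]$ minus its mean, and put $\tau=1+\eta\mathbf1_{\{Z<0\}}$. By \eqref{e},
\begin{equation}\label{gain}
\E[\tau-H_\tau]\ge\tfrac12\E|Z|-C\eta^2 .
\end{equation}
Let $G_i=u_i^\top W_1$ and $f_\eta(x)=\E|x+\sqrt\eta\,G_1|-|x|$. Then
\[
Z=c_0\sum_i\xi_i+\tfrac23\eta\,(W_1^\top RW_1-1),\qquad\xi_i=p_i\big(f_\eta(G_i)-\E f_\eta(G_i)\big).
\]
The quadratic term has $L^2$-norm at most $C_K\eta m^{-1/2}$. We have $f_\eta(x)=\sqrt\eta f_1(x/\sqrt\eta)$, where $f_1$ is even, integrable, and takes values in $(0,1)$. So $\Var f_\eta(G_i)$ is comparable to $\eta^{3/2}$ for small $\eta$.

Put $v=\eta^{3/2}/m$ and assume $m\sqrt\eta\ge1$. Since $p_i\le u_i^\top Pu_i\le K/m$,
\[
|\xi_i|\le K\sqrt v,\qquad cv\le\sum_i\E\xi_i^2\le C_Kv .
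\]
The $\xi_i$ are nonnegatively correlated by Lemma~\ref{l:cov}. So $S=\sum_i\xi_i/\sqrt v$ satisfies $\E S^2\ge c$.

To bound the fourth moment, we use the Gaussian H\"older inequality of \cite[Theorem 1]{CDP}: if a centered Gaussian vector $(G_i)$ has unit variances and covariance at most $\chi I$, then $\E\prod_ih_i(G_i)\le\prod_i(\E h_i(G_i)^\chi)^{1/\chi}$ for all nonnegative measurable $h_i$. Here we may take $\chi=K^2$, because $\sum_iu_iu_i^\top\le KmP\le K^2I$. Consequently,
\[
\E e^{\pm S}\le\prod_i\Big(\E e^{\pm K^2\xi_i/\sqrt v}\Big)^{1/K^2}\le\exp\Big(C_K\sum_i\E\xi_i^2/v\Big)\le C_K .
\]
Hence $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge c_K$, and \eqref{gain} becomes
\[
\E[\tau-H_\tau]\ge c_K\eta^{3/4}m^{-1/2}-C_K\eta m^{-1/2}-C\eta^2 .
\]
Choose $\eta=\eta_Km^{-2/5}$, with $\eta_K$ small and depending only on $K$. The right side is then at least $c_Km^{-4/5}$, and $\E\tau\le2$. The condition $m\sqrt\eta\ge1$ fails only for $m\le C_K$. For such $m$, use (ii) and $\Theta\ge2/m$.
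\end{proof}

\subsection{Proof of Theorem~\ref{t:factor}}\label{ss:factor}
We replace the cost by its conditional expectation given the factors. For a fixed random vector, this idea underlies active subspace methods \cite{CDW}. Here the error has to be controlled at arbitrary stopping times.

\begin{proof}
Fix $\vartheta\in\mathcal T$ with $\rho(\vartheta)\le1$. By Lemma~\ref{l:merge}, there is $\tau\in\mathcal T$ with $\tau\ge1/k$ and $\rho(\tau)\le\rho(\vartheta)+Ck^{-1/2}$. In particular, $\E H_\tau\le C\,\E\tau$.

Let $\bar H_t=\E[H_t\,|\,\Pi W]$, again defined by integrating out $(I-\Pi)W$. For almost every fixed path of $(I-\Pi)W$, the time $\tau$ is a stopping time of $\Pi W$. Fubini's theorem therefore gives $\E\bar H_\tau\ge r_\Pi\,\E\tau$. We show that
\begin{equation}\label{goal}
\E[\bar H_\tau-H_\tau]\le Ck^{-1/2}(\log k)^{3/2}\,\E\tau .
\end{equation}
This implies $r_\Pi\le r+Ck^{-1/2}(\log k)^{3/2}$. The asserted bound follows, since $r\ge c$ by Theorem~\ref{t:comp}(i).

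\emph{Step 1: Tracking error.} Let $S=R-\Pi R\Pi=R(I-\Pi)+(I-\Pi)R\Pi$. The hypothesis and $\tr R=1$ give $|S|^2\le2|R(I-\Pi)|^2\le4/k$. The process
\[
N_t=q(W_t)-\E[q(W_t)\,|\,\Pi W]=\tfrac23\big(W_t^\top SW_t-t\tr S\big)
\]
is a martingale. For a unit vector $v$, the quantity $\E\int_0^\tau(v^\top W_t)^2dt=\E(v^\top W_\tau)^4/6$ is comparable to $\E\tau^2$, by the Burkholder--Davis--Gundy and Doob inequalities. Hence $\E N_\tau^2\le C|S|^2\E\tau^2$ and $\E\tau^2\le C\,\E H_\tau$. Integration by parts gives
\[
\Big|\E\int_0^\tau N_t\,dt\Big|=|\E[\tau N_\tau]|\le C|S|\,\E\tau^2\le Ck^{-1/2}\,\E\tau .
\]

\emph{Step 2: Concentration of the turnover.} Put $Z_t=\E[g(W_t)\,|\,\Pi W]-g(W_t)$. The function $g$ is a seminorm with $g(x)^2\le c_0^2\,x^\top Px$. So it is $Ck^{-1/2}$-Lipschitz along the kernel of $\Pi$. Gaussian concentration, applied conditionally on $\Pi W$, gives
\[
\Prob(Z_t>x\sqrt t)\le e^{-ckx^2},\qquad x>0 .
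\]
Divide $[0,k]$ into $k^8$ cells of length $k^{-7}$. We have
\[
|Z_t-Z_s|\le g(W_t-W_s)+g\big(\Pi(W_t-W_s)\big)+c_0\sqrt{|t-s|}.
\]
So the oscillation of $Z$ on a cell has fourth moment at most $Ck^{-14}$. The largest oscillation thus has mean at most $Ck^{-3/2}$. Let $\Lambda=C\sqrt{(\log k)/k}$ with $C$ large. Summing the tail bound over the grid points yields
\[
\E\sup_{t\le k}\big(Z_t-\Lambda\sqrt t\big)_+\le Ck^{-3/2}\le Ck^{-1/2}\,\E\tau .
\]
Moreover, $Z_\tau\le g(\Pi W_\tau)+c_0\sqrt\tau$, and the right side has second moment at most $C\,\E\tau$. Since $\Prob(\tau>k)\le\E\tau/k$, the Cauchy--Schwarz inequality gives $\E[Z_\tau;\tau>k]\le Ck^{-1/2}\E\tau$. Altogether,
\[
\E Z_\tau\le\Lambda\,\E\sqrt\tau+Ck^{-1/2}\,\E\tau .
\]

\emph{Step 3: Estimation of $\E\sqrt\tau$.} Let $x=u_i^\top W$, and let $\zeta$ be its exit time from $(-\sqrt t,\sqrt t)$. Then $\sqrt t\,\Prob(\zeta\le\tau)\le\E|x_\tau|$ and $\E[\tau\wedge\zeta]=\E x_{\tau\wedge\zeta}^2\le\sqrt t\,\E|x_\tau|$. Hence $\Prob(\tau\ge t)\le2\,\E|x_\tau|/\sqrt t$. Averaging over $i$ gives
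\[
\Prob(\tau\ge t)\le C\,\E\tau/\sqrt t .
\]
At $t=1/k$, this reads $k^{-1/2}\le C\,\E\tau$. Therefore
\[
\E\sqrt\tau\le k^{-1/2}+\int_{1/k}^1\frac{\Prob(\tau\ge t)}{2\sqrt t}\,dt+\E\tau\le C(\log k)\,\E\tau .
\]
Together with Steps 1 and 2, this proves \eqref{goal}. The projection onto the leading eigenvectors satisfies the hypothesis because $\tr(P+R)=2$.

\emph{Step 4: The converse.} Take the market of Section~\ref{ss:many} with $\varrho=0$ and $m=nk$ assets, where $n\ge3$. Then $P,R\le(2/m)I$, so $\Theta_\Pi\le8k/m^2$ for every $\Pi$ of rank at most $k$. Proposition~\ref{p:upper} and Theorem~\ref{t:comp}(iii) give
\[
1-\frac{\lambda_k}{\lambda_0}\le Cm^{-4/5}\big(n^{-4/5}+n^{-1/5}\big),\qquad1-\frac\lambda{\lambda_0}\ge cm^{-4/5}.
\]
For a large universal $n$, it follows that $\lambda_k-\lambda\ge ck^{-4/5}\lambda_0\ge ck^{-4/5}\lambda$.
\end{proof}

\end{document}
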